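# Chasing a One-Bit Ghost: Bandit Regret against Two-State Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial bandits in which the benchmark is a finite-state policy. Feige, Koren and Tennenholtz showed that a single three-state machine with an unknown initial state forces regret $\Omega(T/\log^{3/2}T)$. They also gave a general upper bound of $O(T\log\log T/\log^{1/4}T)$. For two states, this leaves open every rate between $\sqrt T$ and their nearly linear bound.

We show that the minimax regret against a two-state machine is $T^{1/2+o(1)}$. For $k$ arbitrary two-state policies we obtain regret $k^{1/4}T^{3/4+o(1)}$, and we prove that $\Omega(T^{2/3})$ is unavoidable already for $k=2$. Hence regret $O(T^{1-c})$, for some $c>0$, can be guaranteed against every fixed finite class exactly when the number of states is at most two.

Our algorithm draws one learner at random from a family indexed by scale. Each learner's regret bound has a negative term, which cancels the errors of the coarser learners.

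## 1 Introduction

We consider a bandit learner that must compete with policies that have memory. Such a policy is a finite-state machine. Its state determines its action, and the loss it then observes determines its next state.

For example, suppose a commuter has two routes and a rule that maps today's travel time to tomorrow's route. The two possible starting routes may lead to very different trajectories, and she does not know which is better. Can she do nearly as well as the better one, while observing only the routes she takes?

With full feedback she could simulate both trajectories. With bandit feedback she loses track of a policy's state as soon as she deviates from it. Algorithms such as EXP4 (Auer et al., 2002), which need every policy's advice in every round, therefore do not apply.

It is tempting to regard the two states as two arms, since the trajectory she is not following should occupy the other state. But trajectories can merge without her noticing. After a merge, the identity of the correct "arm" depends on what she herself played, and low regret against fixed arms no longer implies low regret against the policy.

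The closest work is by Feige et al. (2014), who introduced this model and the three-route version of the example. They proved a lower bound of $\Omega(T/\log^{3/2}T)$ for that version. They also proved an upper bound of $O(T\log\log T/\log^{1/4}T)$ for any fixed number of policies and states. To our knowledge, no better upper bound has been published for two states. The model differs from policy regret (Arora et al., 2012), where the memory belongs to the environment.

In this work we determine the optimal exponent for a two-state machine. Section 2 gives the setup, and Section 3 gives lower bounds and the algorithm. Section 4 states the algorithm's guarantees, and Section 5 extends them to arbitrary finite classes.

**Theorem 1 (informal).** *The minimax regret against the better initial state of a two-state machine is $T^{1/2+o(1)}$. Against any fixed number $k\ge2$ of two-state policies, it lies between $\Omega(T^{2/3})$ and $T^{3/4+o(1)}$.*

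Our solution uses several known techniques.

- Cancelling an error with a deliberately created negative regret term appears in Bubeck et al. (2017) and Agarwal et al. (2017).
- The exploration probability decays exponentially down to a floor, much as in EXP3.S (Auer et al., 2002).
- A random offset limits the number of leader changes, as in Kalai and Vempala (2005).
- A randomly chosen scale is also used by Feige et al. (2014).

The new ingredients are a test that treats an excess of leader changes as evidence of a merge, and an analysis that charges the remaining error to fluctuations from which a finer-scale learner profits.

## 2 Formal Setup

An oblivious adversary fixes loss functions $c_1,\dots,c_T:\mathcal A\to[0,1]$. In round $t$ the learner picks $a_t\in\mathcal A$ and observes only $c_t(a_t)$.

A *machine* consists of an action map $f$ and a transition map $F$. In state $u$ it plays $f(u)$ and moves to $F(u,c_t(f(u)))$. A *policy* is a machine together with an initial state. The regret against a known class of policies is the learner's expected total loss minus the smallest total loss of a policy in the class, run on its own from round 1. The regret *against a machine* refers to the class of all its initial states.

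For a machine with states $\{0,1\}$, write
$$\ell_t(u)=c_t(f(u)),\qquad \pi_t(u)=F(u,\ell_t(u)).$$
To *play state $u$* is to play $f(u)$, which reveals $\ell_t(u)$ and the successor $\pi_t(u)$. Our upper bounds use nothing else. They hold for arbitrary fixed sequences $\ell_t:\{0,1\}\to[0,1]$ and $\pi_t:\{0,1\}\to\{0,1\}$.

Fix either initial state, and call its trajectory $u^*_1,u^*_2,\dots$ the *target*. For an interval $I$ of rounds, define
$$\Delta_t=\ell_t(1-u_t^*)-\ell_t(u_t^*),\qquad Z(I)=\sum_{t\in I}\Delta_t .$$
Round $t$ is a *merge* if $\pi_t(0)=\pi_t(1)$. Cutting time after every merge divides it into intervals that we call *stretches*.

We measure fluctuations by the downward truncated variation (Łochowski, 2011):
$$V_a(I)=\max\sum_i\big(-Z(I_i)-a\big).$$
The maximum is over all families, possibly empty, of disjoint intervals $I_i\subseteq I$. This quantity is superadditive over disjoint intervals. We write $V_a=V_a([T])$, so that $0\le V_a\le T$. Sums over $a$ always range over $1,2,4,\dots$.

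## 3 Hardness and Algorithm

### 3.1 Hardness with Two States

We first record what cannot be achieved. The proof is in Appendix A.

**Theorem 2.** *There is a two-state machine against which every learner has worst-case regret $\Omega(\sqrt T)$. There are two two-state policies, with different machines, against which every learner has worst-case regret $\Omega(T^{2/3})$.*

To see the obstacle for a single machine, suppose the learner maintains a guess of the target's state, called its *home*. After playing home, it takes the observed successor as its new home. After playing the other state, it takes the complement of the observed successor.

In a round without a merge, this rule keeps a right home right and a wrong home wrong. After a merge, the home is right exactly when the learner has just played home. Thus never leaving home is perfect from the first merge onwards, but may be disastrous if there is no merge. Exploration guards against that case, yet each exploratory round can silently turn a right home into a wrong one.

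### 3.2 Our Algorithm

We assume throughout that $T$ exceeds a sufficiently large absolute constant. Let $p\le1/4$ be a small absolute constant, fixed in Appendix B.5. Let $\rho$ be the smallest power of two that is at least $\exp\sqrt{\ln T\ln\ln T}$, and set
$$\delta=1/\rho,\qquad q=\delta^3,\qquad \gamma=\frac{2\ln\ln T}{\ln\rho}.$$

For a scale $m$, the *levels* are $j=0,\dots,J$. Level $j$ has exploration probability $p_j=pe^{-\delta j}$, and $J$ is the last index with $p_J\ge\rho/m$. Level $j$ is *active* if $p_j\ge q$. We write $j^*$ for the last active level.

> **Algorithm 1: TETHER**
>
> 1. Draw a power of two $m\in[\rho^{10},\sqrt T]$ with probability proportional to $m^{1-\gamma}$.
> 2. Split time into blocks of $n=\delta^{20}m^2$ rounds, the last possibly shorter. Run Algorithm 2 afresh on each block.

> **Algorithm 2: one block at scale $m$**
>
> Set the home $b=0$, the level $j=0$ and the margin $M=m$. Start a *phase*.
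>
> Whenever a phase starts at an active level, start an *epoch*. Whenever an epoch starts, add to $M$ an independent uniform draw from $[0,\delta^6m]$.
>
> In each round $t$:
>
> 1. With probability $p_j$, play $1-b$ and set $\hat g_t=\ell_t(1-b)/p_j$. With probability $p_j$, play $b$ and set $\hat g_t=-\ell_t(b)/p_j$. Otherwise play $b$ and set $\hat g_t=0$.
> 2. Let $u$ be the observed successor. Set $b\leftarrow u$ if home was played, and $b\leftarrow1-u$ otherwise. Set $M\leftarrow M+\hat g_t$.
> 3. If $M\ge2m$, the phase is *won*. If $M<0$ and $j$ is inactive, the phase is *lost*.
> 4. If $M<0$ and $j$ is active, *flip*: set $b\leftarrow1-b$ and $M\leftarrow-M$. The $(\delta^9m)$-th flip of an epoch raises an *alarm* and ends the epoch.
> 5. At an alarm, the phase is lost with probability $\delta^3$, or with probability one if this is its $\rho^4$-th alarm. Such a loss is called a *refill*. If the phase is not lost, start a new epoch.
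> 6. After a won phase, set $M\leftarrow M-m$ and $j\leftarrow\min\{j+1,J\}$. After a lost phase, set $M\leftarrow M+m$ and $j\leftarrow\max\{j-1,0\}$. In either case, end any current epoch and start a new phase.

The margin limits the cost of a wrong home. When the margin is near zero, the adversary may try to force many flips. The random offset makes this unlikely unless a merge has occurred, so an alarm is evidence of a merge. Because a refill happens at a random alarm, the adversary cannot reliably place a costly stretch just after it.

The level controls exploration. It rises while home performs well, which keeps exploration cheap. It falls while the other state performs better, so that exploration earns negative regret during a long descent of $Z$.

## 4 Main Results

We begin with the guarantee at a fixed scale.

**Theorem 3.** *There are an absolute constant $C$ and a power of two $\Lambda$, independent of $m$ and with $\rho\le\Lambda\le C\rho\ln T$, such that the following holds. Conditionally on the scale $m$, the regret of TETHER against either target is at most*
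$$C\rho^{22}\,\frac Tm+\frac{C\delta}{m}\sum_{a\le m}aV_a-pV_{\Lambda m}.$$

The first term is the cost of estimation and restarts. The second is the cost of merges, and it can be nearly linear in $T$. However, it is large only if $Z$ has many descents of some size $a\le m$. The third term shows that the learner at scale $a/\Lambda$ profits from those same descents. The distribution of $m$ is chosen so that these profits cover the costs.

**Theorem 4.** *Against any two-state machine and any oblivious loss sequence, the regret of TETHER is at most*
$$\sqrt T\,\exp\Big(O\big(\sqrt{\ln T\ln\ln T}\big)\Big).$$

Both theorems are proved in Appendix B. By Theorem 2, the exponent $1/2$ is optimal. After initialization, the algorithm stores a constant number of values and performs a constant number of operations per round.

## 5 Applications

### 5.1 Arbitrary Classes of Two-State Policies

**Corollary 5.** *Against any $k$ two-state policies, with $2\le k\le T$, there is a learner with regret $k^{1/4}T^{3/4+o(1)}$.*

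*Proof.* On any fixed table of $[0,1]$ losses with $k$ arms and $B$ rounds, EXP3 has expected regret $O(\sqrt{Bk\ln k})$ (Auer et al., 2002). Split time into windows of length $L=\lceil\sqrt{T/k}\rceil$. Let arm $i$ mean running TETHER afresh for one window on the machine of policy $i$, and let its loss be the average loss in that window.

Drawing the randomness of all these runs in advance gives a fixed table. Theorem 4 applies in each window, whatever the state of policy $i$ at its start. The regret is therefore at most
$$O\big(\sqrt{TLk\ln k}\big)+\frac TL\sqrt L\,T^{o(1)}+L=k^{1/4}T^{3/4+o(1)}.\qquad\blacksquare$$

Feige et al. (2014) give three policies with three states each that force regret $\Omega(T/\log^{3/2}T)$. So two is the largest number of states for which every fixed finite class admits regret $O(T^{1-c})$ for some $c>0$.

### 5.2 Other Examples

A rule that maps the last observed loss to one of two actions is a two-state machine. Theorem 4 therefore covers the commuter of Section 1. It also covers threshold rules such as win-stay, lose-shift.

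Since $\ell_t$ and $\pi_t$ are arbitrary, the machine may also depend on the round number and on obliviously chosen side information. The bounds do not depend on the number of actions.

## 6 Conclusion and Open Problems

Competing with a machine that has one bit of memory costs only a factor $T^{o(1)}$ more than the two-armed bandit problem. A third state makes the regret nearly linear.

Two questions remain. First, we do not know whether the subpolynomial factor in Theorem 4 is necessary, and we have not tried to optimize the constants. Second, for several different two-state machines, we have shown only that the optimal exponent lies in $[2/3,3/4]$.

## Appendix A. Proof of Theorem 2

A machine whose two states play different actions and never change gives the two-armed bandit problem. Its minimax regret is $\Omega(\sqrt T)$ (Auer et al., 2002).

For the second claim, take two machines $i\in\{1,2\}$ in which state $u$ plays its own action $(i,u)$. As in Feige et al. (2014), the loss encodes the successor. Losses in $\{0,1\}$ lead to state 0, and all other losses lead to state 1. By randomizing within $\{0,1\}$ or within $\{1/8,7/8\}$, the adversary can prescribe any successor together with any mean in $[1/8,7/8]$.

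**The null environment.** Each machine has a *good* state $z_t^i$ in each round. We set $z_1^i=0$, the initial state of both policies, and draw all other $z_t^i$ independently and uniformly. Good states lead to good states and bad states to bad states. Given these labels, losses are independent, with mean $1/2-\varepsilon$ in good states and $1/2$ in bad states.

Suppose a learner guarantees regret $R$. We may assume $1\le R\le T/200$. Split time into windows of length $L=\lceil16R\rceil$, and set $\varepsilon=c/\sqrt L$ for a small constant $c\le1/8$.

**Both machines must be visited.** Fix a window and a machine $i$. Modify the environment so that both states of $i$ have mean $1/8$ in that window. Policy $i$ then has the smallest mean in every round, so
$$R\ge\frac L4\Pr[\text{machine $i$ is not played in the window}].$$
This event has the same probability in the null environment. Hence, in the null environment, both machines are played in the window with probability at least $1/2$.

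**Changing machines erases the labels.** On that event, let $\tau-1,\tau$ be the first two consecutive rounds of the window in which different machines are played, say $i'$ and then $i$. Consider the map that complements $z_t^i$ for all $t\ge\tau$ and $z_t^{i'}$ for all $t\ge\tau+1$.

The observations before round $\tau$ involve none of these labels. The map therefore preserves their conditional law given the history and the action at $\tau$. It also preserves every transition that can be observed from round $\tau$ onwards, while exchanging good and bad states.

Condition further on the unordered pair formed by the label sequence and its image. This leaves two equally likely hypotheses. Over the next $2L$ rounds, the KL divergence between their observation laws is $O(\varepsilon^2L)$. For small $c$, Pinsker's inequality bounds their total variation distance by $1/2$. So in each round of the next window, the learner plays a bad state with conditional probability at least $1/4$.

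Summing over windows gives
$$R\ge(\lfloor T/L\rfloor-1)\,\frac{\varepsilon L}{8}=\Omega(T/\sqrt R),$$
and hence $R=\Omega(T^{2/3})$. $\blacksquare$

## Appendix B. Proofs of Main Results

### B.1 Notation and basic facts

Fix a target, a scale $m$ and one block of at most $n$ rounds. Until the end of the proof of Theorem 3, stretches and $V_a$ refer to this block. Through Appendix B.5, the letter $C$ denotes absolute constants that do not depend on $p$. Since $T$ is large, we have $\delta\le\min\{p,10^{-3}\}$ and $1\le J\le\rho\ln T\le\rho^2$.

**Levels and weights.** Let $j_t$ be the level in round $t$, and put
$$x_t=p_{j_t},\qquad y_t=\frac{x_t}{1-2x_t},\qquad w_t=\min\{1,x_t/q\}.$$
These satisfy
$$y_t\le2x_t,\qquad x_t\le pw_t,\qquad w_t/x_t\le1/q,\qquad x_t(j_t-j^*)_+\le\delta w_t. \tag{1}$$
Moving one level changes each of $x_t,y_t,w_t$ by a factor of at most $e^{2\delta}$.

The *weight* of a phase is its value of $w_t$, so active phases have weight one. Let $N(I)$ be the total weight of the phases that meet $I$. Let $N$ be the total weight of all phases, and $N_-$ that of the lost phases.

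**Regret decomposition.** Let $h_t=+1$ if the home in round $t$ is $u_t^*$, and $h_t=-1$ otherwise. Given the past, $\hat g_t$ has mean $h_t\Delta_t$, absolute mean at most $2$ and second moment at most $2/x_t$. Also $|\hat g_t|\le1/x_t\le\delta m$. Define
$$G(I)=\sum_{t\in I}h_t\Delta_t,\qquad \hat G(I)=\sum_{t\in I}\hat g_t,\qquad \hat Z(I)=\sum_{t\in I}h_t\hat g_t,$$
$$\hat W(I)=\tfrac12\big(\hat Z(I)-\hat G(I)\big)=-\sum_{t\in I}\mathbf 1\{h_t=-1\}\,\hat g_t .$$
The learner leaves home with probability $x_t$. Its regret on a fixed interval is therefore
$$\operatorname{Reg}(I)=\mathbb E\Big[\hat W(I)+\sum_{t\in I}x_t\hat g_t\Big]. \tag{2}$$

**Phases.** We use the word *padding* for the increases of $M$ caused by random offsets and flips. Padding occurs only in active phases. In each of them it totals at most $\rho^4(\delta^6m+2\delta^9m/q)\le\delta m$.

Before its first offset, every phase starts with $|M-m|\le\delta m$. Consequently, for a phase $\sigma$,
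$$\begin{aligned}
|\hat G(\sigma)-m|&\le3\delta m&&\text{if $\sigma$ is won},\\
|\hat G(\sigma)+m|&\le3\delta m&&\text{if $\sigma$ is lost},\\
|\hat G(I)|&\le3m&&\text{for every interval }I\subseteq\sigma .
\end{aligned}\tag{3}$$

A phase is *noisy* if $|\hat Z-Z|$ or $|\hat G-G|$ exceeds $\delta m$ on one of its prefixes. Applying Doob's maximal inequality within each phase, and using $w_t/x_t\le 1/q$, gives
$$\mathbb E[\text{total weight of noisy phases}]\le\frac{4n}{q\delta^2m^2}\le1. \tag{4}$$

**Stretches.** Events of Steps 3–6 that occur between rounds $t-1$ and $t$ are said to *belong* to any interval containing $t$. For a stretch $S$, define the deterministic quantities
$$\operatorname{osc}(S)=\max_{I\subseteq S}|Z(I)|,\qquad r_S=\min\{1,\operatorname{osc}(S)/m\},$$
and let $H_S$ be $Z(S)$ clipped to $[-4m,4m]$.

If $S$ is not the first stretch, let $s=s(S)$ be the merge round just before it. Put $\eta_S=+1$ if home was played in round $s$, and $\eta_S=-1$ otherwise. This is the value of $h$ immediately after Step 2 of round $s$. Given the history before that round, $\Pr[\eta_S=-1]=x_s$.

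Sums over $S$ omit the first stretch. We set
$$Q=\sum_Sw_sr_S^2,\qquad \mathcal V=\sum_{a\le m}aV_a .$$

**Refills.** A refill is *cheap* if it belongs to a stretch with $\operatorname{osc}(S)\le\delta m$ and the next phase is not noisy. Otherwise it is *dear*. Let $D$ be the number of dear refills, ignoring a refill after the last round.

After a cheap refill, $|\hat G|=|\hat Z|\le2\delta m$ on every prefix of the rest of the stretch. Indeed, this holds up to the first flip or phase end, and it keeps the margin too close to $m$ for either to occur.

Finally, define
$$\begin{aligned}
K(I)={}&(\text{padding added just before or just after a round of }I)\\
&+2\delta m\cdot\#\{\text{cheap refills belonging to }I\}+m\cdot\#\{\text{dear refills belonging to }I\}.
\end{aligned}$$
Over disjoint intervals, $K$ sums to at most $4\delta mN+mD$.

### B.2 Two pathwise inequalities

**Lemma 6.** *For every interval $I$, each of the sums*
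$$\sum_{t\in I}x_t\hat g_t,\qquad\sum_{t\in I}y_t\hat g_t,\qquad\sum_{t\in I}(x_t-p)\hat g_t$$
*is at most $C\big(Jm+\delta mN(I)\big)$. Moreover, $\mathbb EN\le3\,\mathbb EN_-+J+2$.*

*Proof.* Among the completed phases contained in $I$, pair each won phase at level $j<J$ with the next lost phase at level $j+1$. At most one won phase per level $j<J$ remains unpaired. By (3), the contributions to the first two sums are as follows.

- Each pair contributes at most $C\delta m$ times its weight.
- So does each won phase at level $J$, since there $x_t=qw_t$.
- The other unpaired won phases and the two partial phases contribute at most $CJm$ in total.
- Unpaired lost phases contribute negatively.

This bounds the first two sums.

Let $B_0$ count the lost phases at level 0 that are contained in $I$. They are all unpaired, so the bound on the first sum improves by $pmB_0$. Next, $jm+M$ stays in an interval of length $(J+3)m$. Apart from the increments $\hat g_t$, it increases only through padding and through lost phases at level 0. Therefore
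$$-\hat G(I)\le CJm+\delta mN(I)+mB_0 .$$
Multiplying by $p$ and adding the improved first bound proves the third.

Applied to the whole block, the pairing gives $N\le3N_-+J+1+U$, where $U$ is the weight of won phases at level $J$. Each such phase has weight at most $2\rho^4/m$ and requires $\sum|\hat g_t|\ge m/2$. Hence $\mathbb EU\le8\rho^4n/m^2\le1$. $\blacksquare$

Define the extended margin $M^+=M+m(j-j^*)_+$. It is always at most $(3+(j-j^*)_+)m$.

**Lemma 7.** *Let $I$ be an interval inside a stretch. Let $h^\circ$ and $M^\circ$ be the values of $h$ and $M^+$ after Step 2 of the preceding round, or their initial values if there is no such round. For $e\in\{-1,+1\}$,*
$$\sum_{t\in I}\mathbf 1\{h_t=e\}\,\hat g_t\ge-M^\circ\mathbf 1\{h^\circ=e\}-K(I).$$

*Proof.* Follow $\Phi=M^+\mathbf 1\{h=e\}$ up to the last margin update in $I$, disregarding the effect of a merge in that last round. Round $t$ changes $\Phi$ by $\mathbf 1\{h_t=e\}\hat g_t$.

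A flip or an offset increases $\Phi$ by at most its padding, and a refill increases it by at most $m$. Won phases and inactive lost phases do not increase it. At the end, $\Phi$ can be negative only if a flip is about to occur, and the padding of that flip covers the deficit.

This proves the claim if no cheap refill belongs to $I$. If one does, apply the argument up to that refill. The remaining rounds contribute at least $-2\delta m$. $\blacksquare$

We have the identity $\hat G(I)-h^\circ\hat Z(I)=2\sum_{t\in I}\mathbf 1\{h_t\ne h^\circ\}\hat g_t$. So for every prefix $I$ of a stretch $S$ other than the first, Lemma 7 gives
$$\hat G(I)\ge\eta_S\hat Z(I)-2K(S),\qquad \hat G(I)\ge-\big(3+(j_s-j^*)_+\big)m-2K(S). \tag{5}$$

### B.3 Dear refills are rare

**Lemma 8.** $\mathbb ED\le3\delta\,\mathbb EN+\delta\,\mathbb EQ+1$.

*Proof.* Call an alarm *false* if all rounds of its epoch lie in one stretch. Condition on the history before an epoch's offset $\xi$ is drawn, and consider the rounds until the end of the stretch in which the epoch starts.

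Step 1 can be generated without reference to the home. With probability $p_j$ we play the non-target state, and $h_t\hat g_t=\ell_t(1-u_t^*)/p_j$. With probability $p_j$ we play the target state, and $h_t\hat g_t=-\ell_t(u_t^*)/p_j$. Otherwise we play home, and $h_t\hat g_t=0$. Generate these variables for all the rounds under consideration, independently of $\xi$.

While the epoch lasts, $hM$ equals a constant, plus or minus $\xi$, plus the running sum of $h_t\hat g_t$. A flip in round $t$ therefore requires $\xi$ to lie in an interval of length $|\hat g_t|$ that does not depend on $\xi$. The expected number of these flips is at most $2n/(\delta^6m)$.

By Markov's inequality, an epoch ends in a false alarm with probability at most $2n/(\delta^{15}m^2)=2\delta^5$. There are at most $\rho^4N$ epochs, so the expected number of false alarms is at most $2\delta\,\mathbb EN$.

An active phase reaches its $\rho^4$-th alarm with probability at most $(1-\delta^3)^{\rho^4-1}\le\delta$. By (4), the expected number of refills followed by a noisy phase is at most one.

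Every other dear refill results from a coin of bias $\delta^3$, tossed at an alarm that is not false and that belongs to a stretch $S$ with $r_S>\delta$. The epoch of such an alarm contains round $s(S)$. Hence each stretch has at most one such alarm, and then $w_s=1$. There are at most $Q/\delta^2$ such stretches, so these alarms produce at most $\delta\,\mathbb EQ$ refills in expectation. $\blacksquare$

### B.4 The cost of a wrong home

Let $Y(I)=\sum_{t\in I}y_t\hat g_t$. Let $N_S$ be the total weight of the phases whose end belongs to $S$. The next lemma bounds the unobservable quantity $\hat W$ by $Y$, which Lemma 6 controls.

**Lemma 9.** *For every stretch $S$ other than the first,*
$$\mathbb E\hat W(S)\le\mathbb EY(S)+C\,\mathbb E\big[K(S)+\delta m(N_S+w_sr_S^2)\big]+8|S|/m. \tag{6}$$
*In addition,*
$$\mathbb E\sum_Sw_sH_S\le Cm(\mathbb EN+\mathbb ED+1). \tag{7}$$

*Proof.* Write $\eta=\eta_S$ and $K=K(S)$. Let $\mathbb E_s$ denote expectation given the history before round $s$.

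**Step 1: an upper bound on $\hat W$.** By (5) and Lemma 7, respectively,
$$\hat W(S)\le\mathbf 1\{\eta=-1\}\hat Z(S)+K,\qquad \hat W(S)\le\mathbf 1\{\eta=-1\}\big(3+(j_s-j^*)_+\big)m+K .$$
Use the first bound if $Z(S)\le4m$. Otherwise use the second, noting that then $H_S=4m$ and $r_S=1$. With (1), this gives
$$\mathbb E_s\hat W(S)\le x_sH_S+\delta mw_sr_S^2+\mathbb E_sK. \tag{8}$$

**Step 2: a truncated comparison.** For $i\in\{1,100\}$, let $S_i$ be the part of $S$ before the $i$-th phase end belonging to $S$. If there are fewer than $i$ such ends, let $S_i=S$. Put
$$\nu_i=\eta\big(\hat Z(S_i)-Z(S_i)\big),\qquad B_i=\eta H_S+\min\{\nu_i,m\}\le5m .$$
The variable $\nu_i$ is a stopped martingale sum, and $x_t\ge x_s/2$ on $S_i$. Since $\min\{\nu,m\}\ge\nu-\nu^2/m$,
$$\mathbb E_sB_i\ge(1-2x_s)H_S-\frac{4|S|}{x_sm}. \tag{9}$$

We also claim that
$$S_i=S\ \text{ and }\ \hat G(S)\ge-3m-2K\quad\Longrightarrow\quad\hat G(S)\ge B_i-2K. \tag{10}$$
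If $\eta Z(S)\ge-4m$, then $\eta Z(S)\ge\eta H_S$ and the first part of (5) applies. Otherwise $B_i\le-3m$.

**Step 3: a lower bound on $Y$.** We show that, on every sample path,
$$Y(S)\ge y_sB_{100}-C(K+\delta mN_S). \tag{11}$$
Call the nonempty intersections of $S$ with phases its *pieces*. If at least one phase end belongs to $S$, then $w_s\le N_S$ and the pieces have total weight at most $3N_S$.

First suppose that no phase end belongs to $S$, or that $x_s>2q$ and fewer than 100 do. Then (10) applies with $i=100$, by (3) or (5). Moreover, $|Y(S)-y_s\hat G(S)|\le C\delta mN_S$, because the level moves by fewer than 100 steps. This proves (11).

In the remaining cases it suffices to show $Y(S)\ge5my_s-C(K+\delta mN_S)$. Inactive pieces contribute at least $-C\delta mN_S$ in total. Apart from the first piece and the last two, every active piece is a whole phase that is either won or ends in a dear refill. If a dear refill belongs to $S$, then both $5my_s$ and the total negative contribution of active pieces are at most $CK$ in absolute value, and we are done.

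So assume that no dear refill belongs to $S$. The level then stays at least $\min\{j_s,j^*\}-1$, and hence $y_t\le2y_s+8q$ on $S$. The three exceptional pieces contribute at least $-18my_s-C\delta mN_S$. Two cases remain.

- If $x_s\le2q$, then $my_s\le\delta mN_S$, which suffices.
- If $x_s>2q$, there are at least 100 phase ends. Pieces $2,\dots,98$ are then active won phases with $y_t\ge y_s/2$ and $\hat G\ge m/2$. Together they contribute more than $23my_s$, which suffices.

This proves (11). Since $y_s(1-2x_s)=x_s$, inequalities (8), (9) and (11) give (6).

**Step 4: proof of (7).** By (3) and (10),
$$B_1\le\hat G(S_1)+2K+8m\,\mathbf 1\{\text{a phase end belongs to }S\}.$$
Consider the stretches whose round $s$ lies in a given phase. Their parts $S_1$ form a subinterval of that phase, and the indicator equals one for at most one of them. Their values of $B_1$ therefore sum to at most $11m+2\sum K(S)$.

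Multiply by $w_s/(1-2x_s)$, which is constant within the phase, and sum over phases. Taking expectations and using (9) gives (7), because the last term of (9) contributes at most $8n/(qm)\le m$ in total. $\blacksquare$

### B.5 Counting phases

We now bound $Q$ and $N$ in terms of each other.

**Lemma 10.** $\mathbb EQ\le C\big(\mathbb EN+\mathbb ED+\mathcal V/m^2+1\big)$.

*Proof.* Consider the stretches whose round $s$ lies in a given phase. Their union is an interval $I$. Let $H$ be the sum of their values $H_S$, and fix $a\le m$.

Suppose that $r$ of these stretches have $Z(S)\ge2a$. The others satisfy $H_S\ge Z(S)$ and form at most $r+1$ intervals. Hence
$$H\ge2ar-(r+1)a-V_a(I).$$
Any other stretch with $\operatorname{osc}(S)\ge6a$ contains an interval on which $Z\le-2a$. There are at most $V_a(I)/a$ of those. It follows that
$$a\cdot\#\{S\subseteq I:\operatorname{osc}(S)\ge6a\}\le H+a+2V_a(I).$$

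Every stretch satisfies
$$m^2r_S^2\le6|S|+144\sum_{a\le m}a^2\,\mathbf 1\{\operatorname{osc}(S)\ge6a\}.$$
Multiplying by the phase weights and summing, we obtain
$$m^2Q\le6n+144(2m-1)\sum_Sw_sH_S+Cm^2N+288\,\mathcal V .$$
Now take expectations and apply (7). $\blacksquare$

**Lemma 11.** $\mathbb EN_-\le C\big(p\,\mathbb EQ+\mathbb ED+\mathcal V/m^2+1\big)$.

*Proof.* Call a phase *marked* if it is noisy or contains an interval with $Z\le-m/128$. By (4), the total weight $A$ of marked phases satisfies
$$\mathbb EA\le1+256\,V_{m/256}/m\le1+C\mathcal V/m^2 .$$
Call a stretch *big* if $\operatorname{osc}(S)\ge m/16$, and *small* otherwise.

Take an unmarked lost phase, and let $P$ be its prefix up to the first round in which the margin becomes negative. There is no flip inside $P$, and $G(P)\le-m+2\delta m\le-7m/8$. Say that the phase has type I if $h_t=+1$ in every round of $P$ that lies in a big stretch. Otherwise it has type II.

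**Type I.** Let $P'$ be the union of the stretches $S\subseteq P$ with $s(S)\in P$. The rest of $P$ consists of at most two intervals, each inside one stretch. Each contributes at least $-m/16$ to $G(P)$.

Since the phase is unmarked, $Z(P')\ge-m/128$, and every big stretch in $P'$ has $Z(S)>0$. If $x$ is the exploration probability of the phase, then
$$-\tfrac34m\ge G(P')\ge(1-2x)Z(P')+\sum_{\text{small }S\subseteq P'}(\eta_S-1+2x)Z(S).$$
So the last sum is at most $-m/2$.

That sum is a partial sum of a martingale indexed by the merge rounds of the phase. Its increments have conditional variance at most $4pm^2r_S^2$. By Doob's maximal inequality, the expected total weight of type I phases is at most $16p\,\mathbb EQ$.

**Type II.** Cut every big stretch at its flips, and call the resulting intervals *runs*. The prefix $P$ of a type II phase meets a run $R$ on which $h=-1$. Fix such a run. Let $j$ be the level in the round before it, or $j=0$ if there is no such round.

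Call the phases that meet $R$, other than the first and last, *inner*. A won inner phase is marked, because $\hat Z=-\hat G$ on it. A lost inner phase is inactive, because a refill requires a flip.

Pair each lost inner phase with the most recent won inner phase one level below it, which has at least the same weight. An unpaired one takes the level to a new minimum among the inner phases, so at most $(j+2-j^*)_+$ are unpaired. The lost phases that meet $R$ therefore have total weight at most
$$(\text{weight of its marked inner phases})+4+(j-j^*)_+ .$$
The first term sums to at most $A$ over all runs. For the other terms, we distinguish how $R$ begins.

- *It begins the block.* This contributes at most 4.
- *It begins with a flip.* Then $j\le j^*$. Since $R$ meets the prefix $P$ of some phase, the active phase that made this flip ends at the start of $R$ or inside it. If that phase is lost, its refill belongs to a big stretch and is dear. If it is won, then $\hat Z=-\hat G\le-m$ on its part of $R$, so it is marked. Each phase accounts for at most one such run, so these runs contribute at most $4(A+D)$.
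- *It begins a big stretch $S$ with $\eta_S=-1$.* By (1), the expected contribution of these runs is at most
$$\mathbb E\sum_{S\text{ big}}x_s\big(4+(j_s-j^*)_+\big)\le256(4p+\delta)\,\mathbb EQ .$$

Adding the marked phases and the two types, and using $\delta\le p$, proves the lemma. $\blacksquare$

Lemmas 6, 8 and 11 give
$$\mathbb E[N+D]\le Cp\,\mathbb E[N+Q]+C(\mathcal V/m^2+J),$$
while Lemma 10 gives
$$\mathbb E[N+Q]\le C\,\mathbb E[N+D]+C(\mathcal V/m^2+1).$$
All these expectations are finite, and the constants do not depend on $p$. We now fix $p$ small enough to absorb the term containing it. This yields
$$\mathbb E[N+Q]\le C(\mathcal V/m^2+J).$$
Using Lemma 8 once more,
$$\mathbb E\big[\delta m(N+Q)+mD\big]\le C(\delta\mathcal V/m+Jm). \tag{12}$$

### B.6 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Fix a deterministic partition of the block into intervals, and let $I$ be one of them. Write $I$ as a consecutive union of whole stretches other than the first, together with at most two intervals that each lie inside a stretch.

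Apply Lemma 7 to the latter two intervals. On the union, sum (6) and bound $Y$ by Lemma 6. This gives
$$\mathbb E\hat W(I)\le CJm+\operatorname{err}(I),$$
where
$$\operatorname{err}(I)=C\,\mathbb E\Big[K(I)+\delta mN(I)+\delta m\sum_{S\subseteq I}w_sr_S^2\Big]+\frac{8|I|}{m}.$$

Substitute into (2). The first sum in Lemma 6 gives $\operatorname{Reg}(I)\le CJm+C\operatorname{err}(I)$. The third sum, together with $\mathbb E\hat G(I)=Z(I)-2\,\mathbb E\hat W(I)$, gives
$$\operatorname{Reg}(I)\le pZ(I)+(1-2p)\,\mathbb E\hat W(I)+CJm+C\operatorname{err}(I).$$
Combining these bounds,
$$\operatorname{Reg}(I)\le p\min\{Z(I),0\}+CJm+C\operatorname{err}(I).$$

If the partition has $d$ parts, then $\sum_IN(I)\le N+d$. By (12), the regret on the block is thus at most
$$p\sum_I\min\{Z(I),0\}+C_0\,d\,\rho m\ln T+C\delta\mathcal V/m$$
for an absolute constant $C_0\ge1$.

Let $\Lambda$ be the smallest power of two that is at least $2C_0\rho\ln T/p$. Take a family of $r$ intervals attaining $V_{\Lambda m}$, and complete it to a partition with $d\le2r+1$ parts. This partition depends only on the loss sequence. The first term above is then at most $-pV_{\Lambda m}-pr\Lambda m$, so the regret on the block is at most
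$$\Lambda m+C\delta\mathcal V/m-pV_{\Lambda m}.$$

Finally, sum over the blocks, of which there are at most $2\rho^{20}T/m^2$. The blocks' values of $V_a$ sum to at most the global $V_a$. Cutting at a block boundary reduces $V_{\Lambda m}$ by at most $\Lambda m$. Since $\Lambda\le C\rho^2$, the theorem follows. $\blacksquare$

*Proof of Theorem 4.* Let $\Gamma=\sum_mm^{1-\gamma}$ be the normalizing constant in Algorithm 1, so that $\Gamma\ge\frac12T^{(1-\gamma)/2}$. Over powers of two, $\sum_{m\ge a}m^{-\gamma}\le2a^{-\gamma}/\gamma$. Averaging Theorem 3 over $m$ therefore shows that the regret $\operatorname{Reg}$ against either target satisfies
$$\Gamma\cdot\operatorname{Reg}\le C\rho^{22}T\ln T+\frac{C\delta}{\gamma}\sum_{a\le\sqrt T}a^{1-\gamma}V_a-p\Lambda^{\gamma-1}\sum_{\Lambda\rho^{10}\le a\le\Lambda\sqrt T}a^{1-\gamma}V_a .$$

By the choice of $\gamma$, we have $\Lambda^\gamma\ge\rho^\gamma=\ln^2T$. Hence $p\Lambda^{\gamma-1}=\Omega(\delta\ln T)$. Since $1/\gamma=o(\ln T)$, for large $T$ the negative sum cancels every term of the positive sum with $a\ge\Lambda\rho^{10}$.

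Because $V_a\le T$, the remaining terms total at most $C\Lambda\rho^{10}T$. We conclude that
$$\operatorname{Reg}\le C\rho^{23}\,T^{(1+\gamma)/2}=\sqrt T\,\exp\Big(O\big(\sqrt{\ln T\ln\ln T}\big)\Big).\qquad\blacksquare$$
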